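# THE LIMIT LAW OF THE UNIFORM IN BANDWIDTH ERROR OF THE kNN CONDITIONAL DISTRIBUTION FUNCTION: THE CASE OF POLYNOMIALLY MIXING SPATIAL FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the k Nearest Neighbour (kNN) estimator of the conditional distribution function at a fixed value of a functional covariate, observed at $n$ sites of an $M$-dimensional lattice. We assume a Hölder model, a regular small ball function $\varphi$, a bound $C\varphi^{1+1/x}$ on joint small ball probabilities, and strong mixing at rate $r^{-\delta}$ with $\delta>M(1+x)$. Let $k_n\to\infty$ with $k_n\le n^{1-\varepsilon}$. Up to the bias, the error is approximated by an explicit functional of a Kiefer process, uniformly in $1\le k\le k_n$ and in the response bandwidth. The standardised stochastic error, maximised over $k$, has a Gumbel limit. Under undersmoothing this gives confidence bands that are simultaneous in both smoothing parameters. The limit law can fail for every $\delta<M(1+x)$.

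**Keywords:** functional data analysis, spatial data, k Nearest Neighbour method, Kiefer process, Darling–Erdős theorem.

## 1. Introduction

Curves recorded at a network of sites are common in economics and in the environmental sciences. The smoothing parameters used to analyse them are chosen from the data, so the error has to be controlled for all their values at once.

Kernel estimation on mixing random fields goes back to Tran (1990), and conditional models with spatial functional covariates were treated by Laksaci and Mechab (2010). For independent data, uniformity in the bandwidth was studied by Einmahl and Mason (2005), and uniformity in the number of neighbours, with functional covariates, by Kara, Laksaci, Rachdi and Vieu (2017). Bouabsa (2022) combined these lines for the conditional distribution function (cdf). Her main theorem bounds the error, uniformly in two bandwidths, by a bias term plus $O_{a.co.}(\sqrt{\log n/j_n})$. Here $j_n$ is the smallest expected number of neighbours, and it must grow like a power of $n$. Further upper bounds under dependence are due to Ahmed, N'diaye, Attouch and Dabo-Niang (2018), Alvarez and Pinto (2023) and Bouka (2026).

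The closest distributional results concern independent, finite-dimensional covariates. Stute (1986), Horváth and Yandell (1988) and Portier (2021) obtained Gaussian limits for the conditional empirical process along one sequence of smoothing parameters. Armstrong and Kolesár (2018) proved a limit theorem of the type of Darling and Erdős (1956) for the supremum over bandwidths of a scalar kernel estimator.

The objective of this paper is to replace the upper bound of Bouabsa (2022) by the asymptotic distribution of the error. Under the hypotheses of Section 3, which include $k_n\le n^{1-\varepsilon}$ and $\delta>M(1+x)$, we obtain the following.

- A Gaussian approximation holds over the whole range $1\le k\le k_n$, with no lower bound on either smoothing parameter.
- The maximal standardised stochastic error has a Gumbel limit, with a centring computed from the data. The factor $\log n$ becomes $\log\log k_n$, with its exact constant.
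- If the small ball ratios converge, $j_n\to\infty$ and $k_n/j_n\to\infty$, the unstandardised stochastic error over $j_n\le k\le k_n$ has exact order $j_n^{-1/2}$, with an explicit limit.

These statements hold in probability or in distribution. We also recover the almost complete bound on a wider range of $k$, and we show that the exponent $M(1+x)$ cannot be lowered. We know of no earlier limit law for this supremum on mixing fields.

The main step couples the neighbours of the point with a Poisson process at all scales simultaneously. It uses the dependence neighbourhoods of Chen (1975), telescoping as in Tikhomirov (1980), Gaussian smoothing as in Yurinskii (1977), and the random signs and dyadic decompositions found in Rio (2017). The extreme value computation follows Pickands (1969) and Albin (1990). Its tail has the same form as the terms of the integral test of Chung (1949).

Section 2 defines the estimator, Section 3 lists the hypotheses, and Section 4 contains the results and their proofs.

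## 2. The model and the kNN estimator

Let $W_i=(A_i,B_i)$, $i\in\mathbb N^M$, be identically distributed in $\mathcal G\times\mathbb R$, where $(\mathcal G,d)$ is a semi-metric space. Stationarity is not required. The field is observed on $I_{\mathbf n}=\prod_{\ell\le M}\{1,\dots,n_\ell\}$, and limits are taken as $n=n_1\cdots n_M\to\infty$.

Let $F^{a'}(b)=\mathbb P(B_i\le b\mid A_i=a')$ be a regular version. Fix $a\in\mathcal G$ and put
$$D_i=d(a,A_i),\qquad \varphi(r)=\mathbb P(D_i\le r),\qquad r_s=\inf\{r:n\varphi(r)\ge s\}.$$
For real $k\ge1$, let $P_k$ be the $\lfloor k\rfloor$-th smallest of the $D_i$, $i\in I_{\mathbf n}$. The proofs of Theorem 4.1, Corollary 4.1 and Proposition 4.1 also cover deterministic bandwidths, for which $P_k$ denotes any radius with $n\varphi(P_k)=k$.

With $L_{i,k}=L(D_i/P_k)$, the estimator is
$$\hat F_{k,h}(b)=\frac{\sum_iL_{i,k}\,J((b-B_i)/h)}{\sum_iL_{i,k}} .$$
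For $h=0$ the factor $J$ is read as $1\{B_i\le b\}$, and $0/0=0$. We write $\|\cdot\|$ for the supremum norm. The stochastic error is $\Delta_k$, where
$$V_i=F^{A_i}(B_i),\qquad G_k(u)=\frac{\sum_iL_{i,k}1\{V_i\le u\}}{\sum_iL_{i,k}},\qquad \Delta_k=\sup_{0\le u\le1}|G_k(u)-u|.$$
It is standardised by the observable quantities
$$\nu_k=\frac{(\sum_iL_{i,k})^2}{\sum_iL_{i,k}^2},\qquad T_n=\sum_{k=1}^{k_n}\frac{L(1)^2}{\sum_iL_{i,k}^2},$$
where empty balls are omitted from $T_n$. For kNN with a constant kernel and no ties, $\nu_k=\lfloor k\rfloor$ and $T_n\sim\log k_n$.

Distances between sites are measured in the maximum norm. The mixing coefficient is
$$\alpha_m(r)=\sup|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|.$$
The supremum is over $E\in\sigma(W_i,i\in Z)$ and $E'\in\sigma(W_i,i\in Z')$, with $|Z|\le m$, $Z'$ finite and $\operatorname{dist}(Z,Z')\ge r$.

## 3. Asymptotic properties

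The letters $C$ and $c'$ denote positive constants that may change from line to line. For some $r_0>0$ we assume the following.

- **(H1)** (i) $\varphi$ is continuous, $\varphi(0)=0$, and $\varphi(r)>0$ for $r>0$. (ii) Either $L$ is constant on $[0,1]$, or $r^{-\kappa}\varphi(r)$ is nondecreasing on $(0,r_0]$ for some $\kappa>0$.
- **(H2)** For some $x\ge1$, $\ \sup_{i\ne j}\mathbb P(D_i\le r,D_j\le r)\le C\varphi(r)^{1+1/x}$ for $r\le r_0$.
- **(H3)** $\alpha_1(r)\le Cr^{-\delta}$ for some $\delta>M(1+x)$.
- **(H4)** For some $\beta_3,\beta_4>0$, all $a_1,a_2$ within distance $r_0$ of $a$, and all real $b_1,b_2$,
$$|F^{a_1}(b_1)-F^{a_2}(b_2)|\le C\big(d(a_1,a_2)^{\beta_3}+|b_1-b_2|^{\beta_4}\big).$$
- **(H5)** $L$ is positive and Lipschitz on $[0,1]$ and vanishes elsewhere. $J$ is a distribution function with $J(-1)=0$ and $J(1)=1$.
- **(H6)** The integers $k_n$ satisfy $k_n\to\infty$ and $k_n\le n^{1-\varepsilon}$ for some $\varepsilon\in(0,1)$.

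**Remarks on the hypotheses**

Hypotheses (H2), (H4) and (H5) correspond to (K3)–(K6) of Bouabsa (2022), with the supports rescaled. The continuity of $\varphi$ and (H1-ii) are additional. They hold, for example, if $\varphi(r)=Cr^\theta\exp(-c'r^{-p})$ near zero. No entropy condition is needed.

The bound in (H3) follows from the mixing condition of that paper when $\Psi(u,v)\le C\min(u,v)$ and $\Phi(r)=O(r^{-\delta})$. This is the case of $\Psi$ used in its proof, and we do not treat the other one. The printed restriction on $x$ there does not always imply $\delta>M(1+x)$. However, its covariance estimate uses the convergence of $\sum_{i\in\mathbb N^M}\|i\|^{Mx}\Phi(\|i\|)$, which for $\Phi(r)=r^{-\delta}$ is exactly this inequality. For $x=1$ we need only $\delta>2M$, whereas that paper requires an exponent above $5M$.

## 4. Results and proofs

A Kiefer process $K$ is a continuous centred Gaussian process on $[0,\infty)\times[0,1]$ with covariance $(s\wedge s')(u\wedge u'-uu')$. Let $\mu$ be the signed measure on $[0,1]$ with density $-L'$ and an atom $L(1)$ at $1$, so that $L(z)=\int1\{z\le y\}\mu(dy)$ for $z\ge0$. Define
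$$X(s,u)=\int K(n\varphi(yr_s),u)\,\mu(dy)=\int_0^sL(r_z/r_s)\,K(dz,u),\qquad m_p(s)=\int_0^sL(r_z/r_s)^p\,dz .$$
Note that $m_p(s)\asymp s$ for $p=1,2$. Finally, put $\omega_{k,h}=P_k^{\beta_3}+h^{\beta_4}$.

**Theorem 4.1.** *Assume (H1)–(H6).*

*(i) There are $c>0$ and, for each $\mathbf n$, a Kiefer process on an enlarged probability space such that*
$$\sup_{1\le k\le k_n}\ \sup_{h\ge0}\ \sup_{b\in\mathbb R}\ \frac{\big|\hat F_{k,h}(b)-F^a(b)-X(k,F^a(b))/m_1(k)\big|}{\omega_{k,h}+k^{-1/2-c}}=O_P(1).$$

*(ii) With probability tending to one,*
$$\big|\,\|\hat F_{k,h}-F^a\|-\Delta_k\big|\le C\omega_{k,h}\quad\text{for all }1\le k\le k_n,\ h\ge0.\tag{1}$$
*Moreover, for every real $y$,*
$$\mathbb P\Big(\sup_{1\le k\le k_n}2\nu_k\Delta_k^2\le\log(2T_n\log T_n)+y\Big)\to\exp(-e^{-y}).\tag{2}$$

*(iii) Suppose also that $\varphi(qr)/\varphi(r)\to\zeta(q)$ as $r\to0$ for each $q\in(0,1]$, that $j_n\to\infty$, and that $k_n/j_n\to\infty$. Then*
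$$\sqrt{j_n}\sup_{j_n\le k\le k_n}\Delta_k\ \xrightarrow{d}\ \sup_{s\ge1}\frac{\|\int K(s\zeta(y),\cdot)\,\mu(dy)\|}{s\int\zeta\,d\mu}.$$
*For a constant kernel, the limit has the law of $\sup_{s\le1}\|K(s,\cdot)\|$.*

**Proof**

We first separate the bias. Suppose that $P_k\le r_0$, and let $\omega=C\omega_{k,h}$. The factor $J((b-B_i)/h)$ lies between $1\{B_i\le b-h\}$ and $1\{B_i\le b+h\}$. If $D_i\le P_k$, then by (H4) it lies between $1\{V_i<F^a(b)-\omega\}$ and $1\{V_i\le F^a(b)+\omega\}$. Hence
$$G_k\big((F^a(b)-\omega)-\big)\le\hat F_{k,h}(b)\le G_k(F^a(b)+\omega).\tag{3}$$
This gives $\|\hat F_{k,h}-F^a\|\le\Delta_k+\omega$.

Conversely, $F^a$ takes every value in $(0,1)$. Letting $F^a(b)$ decrease to $u+\omega$ bounds $G_k(u)-u$ by $\|\hat F_{k,h}-F^a\|+\omega$. Taking $F^a(b)=u-\omega$ gives the same bound for $u-G_k(u)$. When the required value lies outside $(0,1)$, the bound is trivial. So the inequality in (1) holds whenever $P_k\le r_0$.

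The rest follows from the five lemmas below. Put
$$U_i=\varphi(D_i),\qquad\xi_i=(U_i,V_i),\qquad t_0=\varphi(r_0),\qquad\eta=(1+1/x)(1-M/\delta)-1 .$$
By (H3), $0<\eta<1/x$. Almost surely, $D_i\le r$ if and only if $U_i\le\varphi(r)$, for all $r$. For Borel $Q\subset[0,t_0]\times[0,1]$, the probability $\mathbb P(\xi_i\in Q)$ is the area $|Q|$. For a finite set $E$ of sites, write
$$S_E(Q)=\sum_{i\in E}\big(1_Q(\xi_i)-|Q|\big).$$

Suppose that $(X_Q)$ and $(Y_Q)$ are finite families, measurable for two $\sigma$-fields with mixing coefficient $\alpha$, and that $\sum|X_Q|\le1$ and $\sum|Y_Q|\le y$. Then
$$\Big|\sum_Q\operatorname{Cov}(X_Q,Y_Q)\Big|\le4y\alpha.\tag{4}$$
To see this, apply the classical bound $|\operatorname{Cov}(X,Y)|\le4\alpha\|X\|_\infty\|Y\|_\infty$ to $\sum\epsilon_QX_Q$ and $\sum\epsilon_QY_Q$, and average over independent signs $\epsilon_Q$.

Given $t\le t_0$, partition the lattice into cubes of side $\varrho=\lceil t^{-(1+1/x)/\delta}\rceil$. Their volume $v=\varrho^M$ satisfies
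$$v\le Ct^{\eta-1/x},\qquad vt\le Ct^\eta,\qquad vt^{1+1/x}+\varrho^{M-\delta}\le Ct^{1+\eta}.\tag{5}$$
Given a finite set $\Lambda$ of sites, let $E_i$ consist of the sites of $\Lambda$ in the cube of $i$ or in one of the $3^M-1$ adjacent cubes.

**Lemma 4.1.** *Let $\mathcal A\cup\mathcal B$ be a finite family of disjoint Borel subsets of $[0,t_0]\times[0,1]$, those of $\mathcal A$ lying in $[0,t]\times[0,1]$. Let $f:\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal B}\to\mathbb R$, and put $\nabla_Qf(z)=f(z+e_Q)-f(z)$, where $e_Q$ is the unit vector of coordinate $Q$. Suppose that, for some weights $w_Q\in[0,1]$,*
$$\sum_{Q\in\mathcal A}|\nabla_Qf(z)-\nabla_Qf(z')|\le\sum_{Q\in\mathcal A}|z_Q-z'_Q|+\sum_{Q\in\mathcal B}w_Q|z_Q-z'_Q|.$$
*Let $\bar\Pi$ be a vector of independent centred Poisson variables with parameters $|\Lambda||Q|$, $Q\in\mathcal A$, independent of the field. Then*
$$\big|\mathbb Ef(S_\Lambda^{\mathcal A},S_\Lambda^{\mathcal B})-\mathbb Ef(\bar\Pi,S_\Lambda^{\mathcal B})\big|\le C|\Lambda|t^{1+\eta}+\sum_{Q\in\mathcal B}w_Q\sum_{i\in\Lambda}\mathbb E\big[(1\{U_i\le t\}+t)\,|S_{E_i}(Q)|\big].$$

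**Proof**

Let $\chi_i=(1_Q(\xi_i))_{Q\in\mathcal A}$. For $\theta\in[0,1]$, take Bernoulli$(\theta)$ variables $\epsilon_i$ and a Poisson vector $\Pi_\theta$ with means $(1-\theta)|\Lambda||Q|$. All these variables are independent, and independent of the field. Put
$$Y=\Big(\sum_{i\in\Lambda}\epsilon_i\chi_i+\Pi_\theta-(|\Lambda||Q|)_{Q\in\mathcal A},\ S_\Lambda^{\mathcal B}\Big).$$
The two expectations to be compared are the values of $\mathbb Ef(Y)$ at $\theta=1$ and $\theta=0$. Since $f$ grows at most quadratically on the range of $Y$, we may differentiate:
$$\frac{d}{d\theta}\mathbb Ef(Y)=\sum_{i\in\Lambda}\sum_{Q\in\mathcal A}\mathbb E\big[1_Q(\xi_i)\nabla_Qf(Y-(\epsilon_i\chi_i,0))-|Q|\nabla_Qf(Y)\big].$$

Fix $i$. Let $E_{i,0}=E_i$, and let $E_{i,m}=\{j\in\Lambda:\|j-i\|\le2^m\varrho\}$ for $m\ge1$. These sets increase with $m$. Put
$$Y_m=Y-\Big(\sum_{j\in E_{i,m}}\epsilon_j\chi_j,\ S^{\mathcal B}_{E_{i,m}}\Big).$$
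In the $i$-th term, replace both arguments of $\nabla_Qf$ by $Y_0$. By (H2), this costs at most
$$Cvt^{1+1/x}+\sum_{Q\in\mathcal B}w_Q\,\mathbb E\big[(1\{U_i\le t\}+t)|S_{E_i}(Q)|\big].$$
For large $m$, $Y_m$ does not depend on the field. What remains is therefore
$$\sum_{m\ge0}\sum_{Q\in\mathcal A}\mathbb E\big[(1_Q(\xi_i)-|Q|)(\nabla_Qf(Y_m)-\nabla_Qf(Y_{m+1}))\big].$$
The $m$-th difference involves only sites at distance more than $2^m\varrho$ from $i$, and its $\ell^1$ norm over $Q$ is at most $C(2^m\varrho)^M$. Conditioning on $(\epsilon_j)$ and $\Pi_\theta$ and using (4), we bound the sum by $C\sum_m(2^m\varrho)^{M-\delta}\le C\varrho^{M-\delta}$. Now use (5) and integrate in $\theta$. ∎

Take $\mathcal B=\emptyset$ and $f(z)=\frac12\sum_Q(|z_Q|-y)_+^2$. A centred Poisson variable with parameter $p$ has fourth moment $p+3p^2$. Hence, with $p_Q=|\Lambda||Q|$ and $y>0$,
$$\sum_{Q\in\mathcal A}\mathbb E(|S_\Lambda(Q)|-y)_+^2\le y^{-2}\sum_{Q\in\mathcal A}p_Q(1+3p_Q)+C|\Lambda|t^{1+\eta}.\tag{6}$$
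The choice $y=0$ gives
$$\mathbb ES_\Lambda(Q)^2\le C|\Lambda|t\qquad\text{for }Q\subset[0,t]\times[0,1].\tag{7}$$

The next lemma controls the interaction between two radii, although (H2) involves only one.

**Lemma 4.2.** *Let $t<t'\le t_0$ and $Q\subset(t,t']\times[0,1]$. Let the sets $E_i$ be built from $t$ and $\Lambda=I_{\mathbf n}$. Then*
$$\sum_i\mathbb E\big[(1\{U_i\le t\}+t)|S_{E_i}(Q)|\big]\le Cn\sqrt{tt'}\;t'^{\,\eta/12}.$$

**Proof**

By (7) and (5), $t\,\mathbb E|S_{E_i}(Q)|\le Ct\sqrt{vt'}\le C\sqrt{tt'}\,t^{\eta/2}$. It remains to treat the indicator.

If $t\ge t'^{\,1+\eta/3}$, then (H2) and (5) give
$$\mathbb E\,1\{U_i\le t\}|S_{E_i}(Q)|\le Cvt'^{\,1+1/x}\le C\sqrt{tt'}\,t'^{\,\eta}(t'/t)^{3/2}\le C\sqrt{tt'}\,t'^{\,\eta/2}.$$

Otherwise, put $y=t'^{\,-\eta/12}(1+\sqrt{vt'})$ and use $|S|\le y+(|S|-y)_+$. The first part contributes
$$nty=n\sqrt{tt'}\,t'^{\,-\eta/12}\big(\sqrt{t/t'}+\sqrt{vt}\big)\le Cn\sqrt{tt'}\,t'^{\,\eta/12}.$$
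For the second part, note that $E_i$ is the same set $E_\Gamma$ for all $i$ in a cube $\Gamma$. Let $N_\Gamma$ count the sites of $\Gamma\cap I_{\mathbf n}$ with $U_i\le t$. By (H2) and (5), $\sum_\Gamma\mathbb EN_\Gamma^2\le Cnt$. By (6) at level $t'$,
$$\sum_\Gamma\mathbb E(|S_{E_\Gamma}(Q)|-y)_+^2\le C\sum_\Gamma|E_\Gamma|\,t'^{\,1+\eta/6}\le Cnt'^{\,1+\eta/6}.$$
The Cauchy–Schwarz inequality now bounds $\sum_\Gamma\mathbb E[N_\Gamma(|S_{E_\Gamma}(Q)|-y)_+]$ as required. ∎

We shall use the following modulus of continuity. There is an almost surely finite $\Xi$ such that, for all $s\ge1$ and $z,z'\le s$,
$$|K(z,u)-K(z',u')|\le\Xi\,s^{11/20}\big(|z-z'|/s+|u-u'|\big)^{9/20}.\tag{8}$$
Indeed, by Kolmogorov's criterion and scaling, the $9/20$-Hölder constants $\Xi_j$ of $2^{-j/2}K(2^j\cdot,\cdot)$ on $[0,1]^2$ have a common finite mean. Hence $\sup_j2^{-j/20}\Xi_j<\infty$.

Let $N$ be the counting measure of the points $(nU_i,V_i)$, $i\in I_{\mathbf n}$. Write $N(s,u)=N([0,s]\times[0,u])$ and $R(s,u)=N(s,u)-uN(s,1)$.

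**Lemma 4.3.** *There are $c\in(0,1/10)$ and Kiefer processes $K=K_{\mathbf n}$ such that*
$$\sup_{0\le s\le2k_n}\left\{\frac{\|R(s,\cdot)-K(s,\cdot)\|}{(1+s)^{1/2-c}}+\frac{|N(s,1)-s|}{(1+s)^{2/3}}\right\}=O_P(1).$$

**Proof**

Put $c_0=\varepsilon\eta/150$. Consider the shells $(2^l,2^{l+1}]\times(0,1]$ with $l\ge0$ and $2^l<2k_n$. For large $n$ we have $2^l\le n$ and $t_l:=2^{l+1}/n\le4n^{-\varepsilon}\le t_0$.

For $0\le p,q\le l$, cut shell $l$ into $2^p\times2^q$ congruent rectangles, said to be of type $(p,q)$. Those with $p=q=\lfloor c_0l\rfloor$ are called *cells*. Those with $\max(p,q)>c_0l$ are called *fine*. Every rectangle that is not fine is a union of cells. Let $\Pi$ be a Poisson process of unit intensity on $(0,\infty)\times(0,1]$, and put $y_l=2^{(1/2-c_0/8)l}$.

*Step 1: cells.* Let $S$ and $S^*$ be the vectors of centred counts of all cells for $N$ and for $\Pi$. Let $g$ be an independent vector of independent centred normal variables, with standard deviation $\sigma_l=2^{(1/2-3c_0)l}$ on shell $l$. For a Borel set $H$, put $f(z)=\mathbb P(z+g\in H)$. Differentiating the normal density gives
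$$|\partial_Q\partial_{Q'}f|\le2/(\sigma_l\sigma_{l'})$$
for cells $Q,Q'$ in shells $l,l'$.

Replace the coordinates of $S$ by independent centred Poisson variables, one shell at a time, in increasing order of $l$. At step $l$, condition on the coordinates already replaced. Let $\mathcal A$ be the cells of shell $l$, and let $\mathcal B$ be the cells of the later shells. Lemma 4.1 applies to $\sigma_l^2f/(2|\mathcal A|)$, with $t=t_l$ and weights $\sigma_l/\sigma_{l'}\le1$. Each shell has at most $n^{2c_0}$ cells, so Lemma 4.2 yields
$$|\mathbb Ef(S)-\mathbb Ef(S^*)|\le Cn^{4c_0}\sum_{l\le l'}\frac{n\sqrt{t_lt_{l'}}}{\sigma_l\sigma_{l'}}\,t_{l'}^{\eta/12}\le C(\log n)^2n^{10c_0-\varepsilon\eta/12}\to0 .$$
This is uniform in $H$, so $S+g$ and $S^*+g$ are close in total variation. By maximal coupling, we can construct $\Pi$ and a copy $g^*$ of $g$ on an enlarged space so that $\mathbb P(S+g=S^*+g^*)\to1$.

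The sum of $|g_Q|+|g_Q^*|$ over the cells of shell $l$ has mean at most $2\cdot2^{(1/2-c_0)l}$. It therefore exceeds $y_l$ with probability at most $C2^{-c_0l/2}$.

*Step 2: fine rectangles.* The rectangles of one fine type are disjoint, each has area at most $2^{(1-c_0)l}$, and their total area is $2^l$. By (6), the probability that one of them has a centred count larger than $2y_l$ in absolute value is at most
$$4\cdot2^{(2-c_0)l}y_l^{-4}+C2^lt_l^\eta y_l^{-2}\le C2^{-c_0l/2}.$$
The same bound holds for $\Pi$. Thus the coupling and the bounds of Steps 1 and 2 hold in all shells $l\ge l_0\ge1$, except with probability
$$o(1)+C\sum_{l\ge l_0}(l+1)^22^{-c_0l/2}.$$

On this event, consider $(2^l,s]\times(0,u]$ inside shell $l$. Round $s$ down to an integer and $u$ down to a multiple of $2^{-l}$. The rounded rectangle is a disjoint union of dyadic rectangles, at most one of each type. Those that are not fine contribute at most $y_l$ in total to $|N-\Pi|$, and each fine one contributes at most $4y_l$. The part lost by rounding is covered by two fine rectangles of area one. So $|N-\Pi|\le C(l+1)^2y_l$ on $(2^l,s]\times(0,u]$.

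The region $s\le2^{l_0}$ contains $O_P(1)$ points of either process. Summing over shells, with $c=c_0/10$, we obtain
$$\sup_{s\le2k_n}(1+s)^{c-1/2}\|N(s,\cdot)-\Pi(s,\cdot)\|=O_P(1).$$

*Step 3: the Kiefer process.* Order the points of $\Pi$ by their first coordinate. Their second coordinates $V_j^*$ are independent and uniform. By Komlós, Major and Tusnády (1975), they can be coupled with a Kiefer process so that, almost surely,
$$\sup_u\Big|\sum_{j\le m}(1\{V_j^*\le u\}-u)-K(m,u)\Big|=O(\log^2m).$$
Take $m=\Pi(s,1)$, which is $s+O((1+s)^{2/3})$ almost surely. By (8), replacing $K(m,\cdot)$ by $K(s,\cdot)$ costs $O((1+s)^{2/5})$. The joint law of $(\Pi,K)$ does not depend on $\mathbf n$, so the random constants here are $O_P(1)$. ∎

Put
$$\tau(s)=\int_1^s\frac{L(1)^2}{m_2(z)}\,dz,\qquad T=\tau(k_n).$$
Then $\tau(s')-\tau(s)\asymp\log(s'/s)$ for $s<s'$. Below, $O_P(k^\gamma)$ means that the supremum over $1\le k\le k_n$ of the ratio to $k^\gamma$ is $O_P(1)$.

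**Lemma 4.4.** *We have $\mathbb P(P_{k_n}\le r_0)\to1$, $T_n=T+O_P(1)$, and*
$$\sup_u\Big|G_k(u)-u-\frac{X(k,u)}{m_1(k)}\Big|=O_P(k^{-1/2-c}),\qquad\sqrt{\nu_k}\,\Delta_k=\frac{\|X(k,\cdot)\|}{\sqrt{m_2(k)}}+O_P(k^{-c}).\tag{9}$$

**Proof**

Let $s_k=n\varphi(P_k)$. For the kNN radius, $N(s_k-,1)<\lfloor k\rfloor\le N(s_k,1)$. By Lemma 4.3, $s_{k_n}\le2k_n<nt_0$ with probability tending to one, and $s_k=k+O_P(k^{2/3})$. For deterministic radii, $s_k=k$.

For $s<s'\le2k_n$ we claim that
$$\int|n\varphi(yr_{s'})-n\varphi(yr_s)|\,|\mu|(dy)\le C(s'-s).\tag{10}$$
The atom contributes $L(1)(s'-s)$, which settles the case of constant $L$. In that case only $s_k$ enters the sums below.

Otherwise, (H1-ii) gives $P_k=r_{s_k}$ and
$$1-r_s/r_{s'}\le1-(s/s')^{1/\kappa}\le C(1-s/s').\tag{11}$$
For $r<r'$,
$$\int_0^1(\varphi(yr')-\varphi(yr))\,dy=\frac1{r'}\int_0^{r'}\varphi-\frac1r\int_0^r\varphi\le(1-r/r')\varphi(r').$$
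This proves (10). The same argument applies to $L^2$. In particular $m_1$ and $m_2$ are Lipschitz, uniformly in $n$.

Now write
$$\sum_iL_{i,k}(1\{V_i\le u\}-u)=\int R(n\varphi(yP_k),u)\,\mu(dy).\tag{12}$$
Replacing $R$ by $K$ costs $O_P(k^{1/2-c})$. Replacing $P_k$ by $r_k$ then costs $O_P(k^{2/5})$, by (8), (10) and Jensen's inequality. So (12) equals $X(k,u)+O_P(k^{1/2-c})$, uniformly in $u$. In the same way,
$$\sum_iL_{i,k}^p=m_p(k)+O_P(k^{2/3}),\qquad p=1,2.$$

With probability as close to one as we wish, these sums exceed $m_p(k)/2$ for all $k$ above a fixed $k_0$. Since $\|X(k,\cdot)\|=O_P(k^{11/20})$, division gives (9) for $k\ge k_0$. For $k\le k_0$, all terms of (9) are $O_P(1)$.

Finally, replacing $\sum_iL_{i,k}^2$ by $m_2(k)$ changes $T_n$ by $O_P(1)\sum_kk^{-4/3}$. Replacing the resulting sum by the integral $T$ costs $O(1)$. ∎

Define $Z(\tau(s),u)=2X(s,u)/\sqrt{m_2(s)}$, and write $Z(\tau)=Z(\tau,\cdot)$.

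**Lemma 4.5.** *As $\lambda\to\infty$, uniformly in large $n$ and in intervals $I\subset[0,T]$ of length $\ell\in[1,\lambda^7]$,*
$$\mathbb P\Big(\sup_{\tau\in I}\|Z(\tau)\|>\lambda\Big)\sim\ell\lambda^2e^{-\lambda^2/2}.\tag{13}$$
*Moreover, $\frac12\sup_{[0,T]}\|Z(\tau)\|^2-\log(2T\log T)$ converges in law to the distribution function $\exp(-e^{-y})$.*

**Proof**

*Step 1: covariance.* The covariance of $Z$ is $\rho(\tau,\tau')\cdot4(u\wedge u'-uu')$. Here $\rho\ge0$ is the cosine in $L^2(dz)$ between the functions $w_s(z)=L(r_z/r_s)1\{z\le s\}$.

Let $\theta=\log(s'/s)\in(0,1]$. By (11), or trivially for constant $L$, we have $w_{s'}-w_s=O(\theta)$ on $[0,s]$ and $w_{s'}=L(1)+O(\theta)$ on $(s,s']$. Therefore
$$\|w_{s'}-w_s\|_2^2=L(1)^2s\theta+O(s\theta^2),\qquad(\|w_{s'}\|_2-\|w_s\|_2)^2=O(s\theta^2).$$
For all $s<s'$, the Cauchy–Schwarz inequality gives
$$\rho^2\le m_2(s')^{-1}\int_0^sw_{s'}^2\le1-c'(1-s/s').$$
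It follows that, uniformly in $n$,
$$1-\rho=\tfrac12|\tau-\tau'|+O(|\tau-\tau'|^2),\qquad1-\rho\ge c'\min(1,|\tau-\tau'|).\tag{14}$$
Each $Z(\tau)$ is twice a Brownian bridge. By Kolmogorov's formula, $p(\lambda):=\mathbb P(\|Z(\tau)\|>\lambda)$ is at most, and asymptotic to, $2e^{-\lambda^2/2}$.

*Step 2: local behaviour.* Fix $S>0$ and $A\ge0$. For a point $\tau_0$ and $0\le s\le S$, put
$$y_\lambda=\lambda(\|Z(\tau_0)\|-\lambda),\qquad Y_\lambda(s,\cdot)=\lambda\big[Z(\tau_0+s\lambda^{-2})-\rho(\tau_0,\tau_0+s\lambda^{-2})Z(\tau_0)\big].$$
Because the covariance is a product, $Y_\lambda$ is independent of the whole function $Z(\tau_0)$. By (14), its covariance tends to $4(s\wedge s')(u\wedge u'-uu')$, and its increments have variance at most $C_S(|s-s'|+|u-u'|)$. So $Y_\lambda$ converges weakly to $2K$, and $\|Y_\lambda\|$ has uniformly sub-Gaussian tails. The process $\mathcal W(s)=2K(s,1/2)$ is a standard Brownian motion.

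Fix $\epsilon>0$. The variance of $Z(\tau_0,u)$ is at most $1-4\epsilon^2$ when $|u-1/2|\ge\epsilon$, and the variance of $Z(\tau_0,u)-Z(\tau_0,u')$ is at most one. Borell's inequality then shows that, outside an event of probability $o(p(\lambda))$, the set
$$\{u:|Z(\tau_0,u)|>\lambda-1\}$$
lies within $\epsilon$ of $1/2$, and $Z(\tau_0)$ has constant sign on it.

Given $y_\lambda>-A$, only this set matters for $\|Z(\tau_0+s\lambda^{-2})\|$, because $Y_\lambda/\lambda\to0$ in probability. Also $\mathbb P(y_\lambda>y)\sim e^{-y}p(\lambda)$. Let $\epsilon\to0$ and use the symmetry of $Y_\lambda$. Conditionally on $y_\lambda>-A$, we obtain
$$\lambda\big(\|Z(\tau_0+s\lambda^{-2})\|-\lambda\big)\ \xrightarrow{d}\ \mathcal E-A+\mathcal W(s)-s/2\quad\text{in }C[0,S],\tag{15}$$
where $\mathcal E$ is an independent standard exponential variable. This holds along any choice of $n$ and $\tau_0$, hence uniformly.

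*Step 3: proof of (13).* We use two known expressions for the Pickands constant $H_1=1$ (Pickands, 1969; Albin and Choi, 2010). In the present time scale they read
$$\lim_{S\to\infty}\frac1S\,\mathbb E\sup_{s\le S}e^{\mathcal W(s)-s/2}=\frac12,\qquad\lim_{q\downarrow0}\frac1q\,\mathbb P\Big(\mathcal E+\sup_{l\ge1}(\mathcal W(lq)-lq/2)\le0\Big)=\frac12.\tag{16}$$

For the upper bound, consider an exceedance of $\lambda$ in the window $[\tau_0,\tau_0+S\lambda^{-2}]$. By (15), its probability on $\{y_\lambda>-A\}$ is at most
$$\Big(\mathbb E\sup_{s\le S}e^{\mathcal W(s)-s/2}+o(1)\Big)p(\lambda).$$
On $\{y_\lambda\le-A\}$, an exceedance requires $\|Y_\lambda\|>-y_\lambda\ge A$. Since $\mathbb P(y_\lambda>-z)\le2e^{z-\lambda^2/2}$ for all $z\ge0$, this has probability at most
$$Cp(\lambda)\,\mathbb E\big[e^{\|Y_\lambda\|};\|Y_\lambda\|>A\big].$$
The expectation tends to zero as $A\to\infty$, uniformly in large $\lambda$. Cover $I$ by $\lceil\ell\lambda^2/S\rceil$ windows, and let $\lambda$, $A$ and $S$ tend to infinity in this order. By (16), we get the upper bound $(1+o(1))\ell\lambda^2p(\lambda)/2$.

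For the lower bound, take a grid in $I$ of mesh $q\lambda^{-2}$, and decompose according to the last grid point $\tau_0$ with $\|Z(\tau_0)\|>\lambda$. By (15) with $A=0$, the conditional probability of no exceedance at the next $m$ grid points has a limit at least equal to the probability in (16).

Given $Z(\tau_0)$ with $0<y_\lambda\le A$, consider the $l$-th later grid point, where $l>m$. For $m$ and $\lambda$ large, (14) gives $\lambda^2(1-\rho)\ge2A$. An exceedance there requires
$$\sqrt{1-\rho^2}\,\|Z'\|>\lambda(1-\rho)/2,$$
where $Z'$ is an independent copy of $Z(\tau_0)$. This has probability at most
$$2e^{-\lambda^2(1-\rho)/16}\le2e^{-c'\min(\lambda^2,\,lq)}.$$
The sum over $m<l\le\lambda^9/q$ tends to zero as $\lambda\to\infty$ and then $m\to\infty$. Also $\mathbb P(y_\lambda>A\mid y_\lambda>0)\to e^{-A}$. There are $(1+o(1))\ell\lambda^2/q$ grid points. Letting $A\to\infty$ and then $q\to0$ gives the matching lower bound.

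*Step 4: the Gumbel law.* Let $\lambda^2/2=\log(2T\log T)+y$, so that $T\lambda^2e^{-\lambda^2/2}\to e^{-y}$. Divide $[0,T]$ alternately into gaps of length $\lambda^4$ and blocks of length $\lambda^6$. By (13), the gaps and the final incomplete piece contain an exceedance with probability $o(1)$.

For a given block, let $\tau(s_-)$ be the start of the preceding gap. Remove from $X(s,\cdot)$ the integral over $z\le s_-$. The removed part is
$$\int K(s_-\wedge n\varphi(yr_s),\cdot)\,\mu(dy),$$
whose norm is at most $C\sup_{z\le s_-}\|K(z,\cdot)\|$. The largest resulting change of $Z$ on the block therefore has mean at most $Ce^{-c'\lambda^4}$. It exceeds $\lambda^{-3}$ with probability $o(p(\lambda))$.

The modified blocks depend on disjoint increments of $K$, so they are independent. There are $(1+o(1))T\lambda^{-6}$ of them. By (13), each exceeds $\lambda+O(\lambda^{-3})$ with probability $(1+o(1))\lambda^8e^{-\lambda^2/2}$. Hence the probability of no exceedance tends to $\exp(-e^{-y})$. ∎

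**End of the proof of Theorem 4.1**

(i) Insert (9) into (3), with the arguments truncated to $[0,1]$. By (8) and Young's inequality, moving the second argument of $X(k,\cdot)/m_1(k)$ by $\omega$ changes it by at most
$$C\Xi(\omega/k)^{9/20}\le C\Xi(\omega+k^{-9/11}).$$

(ii) Statement (1) follows from the first part of the proof and Lemma 4.4. Take $\lambda$ as in Step 4. By (9),
$$2\sqrt{\nu_k}\Delta_k=\|Z(\tau(k))\|+O_P(k^{-c}).$$
For $k\ge\lambda^{2/c}$, the error is $o_P(1/\lambda)$. The range $k\le\lambda^{2/c}$ corresponds to $\tau\le C\log\lambda$. There, (13) at level $\lambda/2$ shows that both sides are at most $\lambda/2+O_P(1)$. So (2) follows from Lemma 4.5 and $T_n/T\to1$.

(iii) By (9), we may replace $\Delta_k$ by $\|X(k,\cdot)\|/m_1(k)$. Write $k=sj_n$. The process $j_n^{-1/2}K(j_n\cdot,\cdot)$ is again a Kiefer process. For each $y$, we have $n\varphi(yr_{sj_n})/j_n\to s\zeta(y)$ uniformly in $s\in[1,A]$. Dominated convergence gives the result for the supremum over $[1,A]$.

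The contribution of $s>A$, both before and after passing to the limit, is bounded in law by
$$C\sup_{s\ge A}s^{-1}\sup_{z\le s}\|K(z,\cdot)\|.$$
By (8), this tends to zero as $A\to\infty$. The last assertion follows by time inversion. ∎

**Corollary 4.1.** *Assume (H1)–(H6), and suppose that $\sqrt{k_n\log\log k_n}\,(P_{k_n}^{\beta_3}+h_n^{\beta_4})\to0$ in probability. Let $\mathcal H_n\subset[0,h_n]$ be nonempty. Then, for every real $y$, the probability that*
$$\|\hat F_{k,h}-F^a\|\le\sqrt{\frac{\log(2T_n\log T_n)+y}{2\nu_k}}\qquad\text{for all }1\le k\le k_n,\ h\in\mathcal H_n$$
*tends to $\exp(-e^{-y})$. In particular, the band has at least this asymptotic coverage for any data-driven choice of $(k,h)$ in this range.*

**Proof**

The quantity $\nu_k$ is at most the number of observations in the ball, which is $O_P(k_n)$. So $\sqrt{\nu_k}\,\omega_{k,h}=o_P((\log T)^{-1/2})$ uniformly. Now combine (1) and (2). ∎

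For completeness, we show by a martingale blocking argument that the almost complete bound is retained. Condition (K7) of Bouabsa (2022) requires $k$ to be at least of order $n^{5M/\delta}$.

**Proposition 4.1.** *Assume (H1-i) and (H2)–(H5), with $\alpha_2$ in place of $\alpha_1$. Let $n^{4M/(\delta+M)+\varepsilon}\le j_n\le k_n=o(n)$ for some $\varepsilon>0$. Then, for $C$ large enough,*
$$\sum_{\mathbf n}\mathbb P\Big(\exists\,k\in[j_n,k_n],\ h\ge0:\ \|\hat F_{k,h}-F^a\|>C\omega_{k,h}+C\sqrt{\log n/k}\Big)<\infty.$$

**Proof**

Fix $t\le t_0$ with $s=nt\ge j_n/4$. Put on $[0,t]\times[0,1]$ a dyadic grid with between $n$ and $2n$ steps in each direction. Let $Q$ range over the at most $4n^2$ grid rectangles with a corner at the origin.

Use cubes of side $\varrho=\lceil(s/\log n)^{1/(2M)}\rceil$, split by parity into $2^M$ classes. Within one class, let $S_j(Q)$ be the centred count in the $j$-th cube, and let $\mathcal F_j$ be generated by the first $j$ cubes.

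Let $\xi$ be $\xi_i$, or the coordinatewise maximum of $\xi_i$ and $\xi_{i'}$, with $i,i'$ in the $j$-th cube. Then
$$\mathbb E\max_Q|\mathbb P(\xi\in Q\mid\mathcal F_{j-1})-\mathbb P(\xi\in Q)|\le C(\log n)^2\varrho^{-\delta}.$$
Indeed, $Q$ is a disjoint union of dyadic rectangles, at most one of each of $O(\log^2n)$ types. For each type, apply (4) with an $\mathcal F_{j-1}$-measurable family that selects the maximising rectangle and its sign.

The product $1_Q(\xi_i)1_Q(\xi_{i'})$ is the indicator that the coordinatewise maximum lies in $Q$. So Markov's inequality and (7) give, for all $Q$,
$$\sum_j|\mathbb E(S_j(Q)\mid\mathcal F_{j-1})|\le\sqrt s,\qquad\sum_j\mathbb E(S_j(Q)^2\mid\mathcal F_{j-1})\le Cs,$$
except with probability at most
$$Cn(\log n)^2\big(\varrho^{-\delta}s^{-1/2}+\varrho^{M-\delta}s^{-1}\big)\le Cn(\log n)^Cs^{-(\delta+M)/(2M)}\le Cn^{-1-\varepsilon'}$$
for some $\varepsilon'>0$.

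By Freedman (1975), a martingale with increments bounded by $B$ reaches absolute value $z$, with total conditional variance at most $V$, with probability at most $2\exp(-z^2/(2V+2Bz))$. Apply this to the differences $S_j(Q)-\mathbb E(S_j(Q)\mid\mathcal F_{j-1})$, with $B=2\varrho^M$, $V=Cs$, and $z$ a large multiple of $\sqrt{s\log n}$.

Take a union bound over $Q$, over the classes, and over the $O(\log n)$ values $t=t_02^{-l}$. Use monotonicity between grid points. We obtain
$$|N(z,u)-zu|\le C\sqrt{(z\vee j_n)\log n}\qquad\text{for all }z\le nt_0,\ u\in[0,1],$$
except with probability $Cn^{-1-\varepsilon'}\log n$, which is summable over $\mathbf n$. On this event $k/2\le s_k\le2k$ and $\sum_iL_{i,k}\ge c'k$. By (12), $\Delta_k\le C\sqrt{\log n/k}$, and (3) completes the proof. ∎

The last result shows that the exponent in (H3) is sharp. We leave the boundary case $\delta=M(1+x)$ open.

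**Proposition 4.2.** *Let $x\ge1$ and $0<\delta<M(1+x)$. There is a field satisfying (H1), (H2), (H4) and $\alpha_m(r)\le Cmr^{-\delta}$ for all $m$, and there is a sequence $k_n$ satisfying (H6), with the following property. For the kNN estimator with a constant kernel, cubic $I_{\mathbf n}$ and some $\varepsilon'>0$,*
$$\liminf\mathbb P\big(\nu_{k_n}\Delta_{k_n}^2\ge n^{\varepsilon'}\big)>0.$$
*In particular, (2) fails.*

**Proof**

Take $\mathcal G=[0,1]$ and $a=0$. For $l\ge1$, put
$$t_l=2^{-l},\qquad\pi_l=t_l^{1+1/x}/4,\qquad\varrho_l=\lceil\pi_l^{-1/\delta}\rceil.$$
At level $l$, partition the lattice into cubes of side $\varrho_l$. Independently, each cube is active with probability $\pi_l$ and receives a fair sign. A site lies almost surely in finitely many active cubes. If there is at least one, attach the site to the one of highest level.

Given the cubes and signs, generate all variables independently. At a site attached at level $l$, let $A_i$ be uniform on $(t_l/2,t_l]$, and let $B_i$ be uniform on $(0,1/2)$ or on $(1/2,1)$ according to the sign. Attached sites contribute at most $1/2$ to the marginal density of $A_i$. At the other sites, give $A_i$ the bounded density that makes its marginal law uniform, and let $B_i$ be uniform on $(0,1)$. Each $W_i$ is then uniform on the square. So (H1) and (H4) hold, and $V_i=B_i$.

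Given the cubes, the probability that $A_i\le t$ is at most $Ct$, unless $i$ lies in an active cube with $t_l<2t$. The latter event has probability at most $Ct^{1+1/x}$. This gives (H2).

Let $\operatorname{dist}(Z,Z')\ge r$. Recompute the field on $Z$ after switching off all cubes of side larger than $r$. The result is independent of the field on $Z'$. It differs from the original with probability at most $|Z|\sum_{\varrho_l>r}\pi_l\le C|Z|r^{-\delta}$. This gives the mixing bound.

Choose $l$ with $t_l\asymp n^{-2\varepsilon}$, where $\varepsilon$ is so small that $n\pi_l/\varrho_l^M\to\infty$. Let $k_n=\lceil4nt_l\rceil$. By Markov's inequality, with probability at least $3/4$ every site with $A_i\le t_l$ is among the $k_n$ neighbours.

There are $(1+o_P(1))n\pi_l/\varrho_l^M$ active cubes of level $l$ meeting $I_{\mathbf n}$. They cover $(1+o_P(1))n\pi_l$ of its sites, of which $o_P(n\pi_l)$ are attached at a higher level. Let $N_\Gamma$ count the sites of $I_{\mathbf n}$ attached to such a cube $\Gamma$. By the Cauchy–Schwarz inequality, $\sum_\Gamma N_\Gamma^2\ge n\pi_l\varrho_l^M/2$ with probability tending to one.

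Condition on the active cubes and on all the $A_i$. Then $2k_n(G_{k_n}(1/2)-1/2)$ is a weighted sum of independent fair signs. On the two events above, its weights include the $N_\Gamma$. By the Paley–Zygmund inequality, its square is at least a quarter of its variance with probability at least $3/16$. Since $\nu_{k_n}=k_n$, with probability bounded away from zero we have
$$\nu_{k_n}\Delta_{k_n}^2\ge c'\pi_l\varrho_l^M/t_l\ge c'\,t_l^{(1+1/x)(1-M/\delta)-1}.$$
The last exponent is negative because $\delta<M(1+x)$. ∎
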